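# Hidden anchors and a square-root barrier for finite-memory methods with approximated nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Strongly convergent methods for variational inequalities and countable families of nonexpansive mappings often evaluate, at step $n$, an approximation $L_n$ of a nonexpansive mapping $T$. We study all deterministic methods in an infinite-dimensional Hilbert space that use linear combinations, inner products and evaluations of $L_n$, and that carry at most $m$ vectors between steps. We require their iterates and evaluation points to converge in norm to one fixed point of $T$ whenever the $L_n$ are nonexpansive, retain the fixed points of $T$, and tend to $T$ uniformly on bounded sets. We prove that every such method is anchored: its limit is the minimum-norm point of a section of the solution set, of codimension at most $m$, determined by the stored vectors. We deduce that, for some family of projections, its error exceeds a constant times the square root of the distance to the solution set, on a set of steps of upper density one. The inertial hybrid projection method attains this exponent with three vectors. In this model, a linear bound is possible if and only if the permitted number of vectors tends to infinity.

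**Keywords** Hybrid projection method · Inertial method · Variational inequalities · Nonexpansive mapping · Strong convergence · Finite memory

## 1 Introduction

Let $\mathbb H$ be a separable infinite-dimensional real Hilbert space, and let $C\subseteq\mathbb H$ be nonempty, closed and convex. Given $F:\mathbb H\to\mathbb H$, the variational inequality asks for $x^*\in C$ such that
$$\langle F(x^*),y-x^*\rangle\ge 0,\quad \forall\, y\in C. \tag{1.1}$$
Its solution set is denoted by $VI(F,C)$. Throughout, $F$ is monotone and $L$-Lipschitz continuous. A mapping is nonexpansive if it is $1$-Lipschitz continuous. We write $\mathrm{Fix}(T)$ for the fixed point set of $T$, $P_C$ for the projection onto $C$, and $d(x,C)$ for the distance to $C$.

Censor, Gibali and Reich [6] solved (1.1) by the subgradient extragradient step
$$\begin{cases} y_n=P_C(x_n-\lambda F(x_n)),\\ H_n=\{x:\langle x_n-\lambda F(x_n)-y_n,\,x-y_n\rangle\le0\},\\ z_n=P_{H_n}(x_n-\lambda F(y_n)),\end{cases}\tag{1.2}$$
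with $0<\lambda<1/L$ and $x_{n+1}=z_n$. Their iterates are Fejér monotone, that is, the distance to each solution never increases. For any such sequence with a weak limit $x^*$ in the solution set $\Psi$,
$$\|x_n-x^*\|\le 2\,d(x_n,\Psi). \tag{1.3}$$
So an iterate that is close to some solution is comparably close to the limit. However, Fejér monotone methods can fail to converge in norm [5, 7, 8, 11], and averaging or inertia need not repair this [3, 21].

The usual remedy is an anchor $x_0$, as in Halpern's iteration [9] or in the hybrid projection step [2, 10, 17]. Zhang, Fang and Chen [20] combined this step with inertia and a countable family of nonexpansive mappings $T_j:C\to C$. They used the truncated averages
$$L_n=\frac{\sum_{j=1}^n l_jT_jP_C}{\sum_{j=1}^n l_j},\qquad l_j>0,\quad \sum_{j=1}^\infty l_j<\infty. \tag{1.4}$$
They apply (1.2) at $w_n=x_n+\theta_n(x_n-x_{n-1})$, form a convex combination $t_n$ of $w_n$, $z_n$ and $L_nz_n$, and set
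$$\begin{cases}D_n=\{x\in C:\langle x_n-x,\,x_0-x_n\rangle\ge0\},\\ E_n=\{x\in C:\|t_n-x\|\le\|w_n-x\|\},\\ x_{n+1}=P_{D_n\cap E_n}(x_0).\end{cases}\tag{1.5}$$
The iterates converge in norm to $P_\Psi(x_0)$, where $\Psi=VI(F,C)\cap\bigcap_j\mathrm{Fix}(T_j)$ is assumed nonempty. Their proof needs only the following properties of (1.4).

**Definition 1.1** A sequence of nonexpansive mappings $L_n:\mathbb H\to\mathbb H$ is *admissible* if it converges uniformly on bounded sets to a mapping $T$ such that $\Gamma:=\mathrm{Fix}(T)$ is nonempty and $\Gamma\subseteq\mathrm{Fix}(L_n)$ for every $n$.

Admissible sequences satisfy the NST condition [16], a standard hypothesis in strong convergence theorems for sequences of mappings.

In place of (1.3), the hybrid step guarantees only
$$\|x_n-x^*\|^2\le 2\,\|x^*-x_0\|\;d(x_n,\Psi); \tag{1.6}$$
see Example 4.1. Could better inertial terms, adaptive parameters or more stored half-spaces remove the anchor, or at least the square root in (1.6)?

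We show that they cannot, even when $C=\mathbb H$ and $F=0$. Consider any deterministic method built from linear combinations, inner products and evaluations of $L_n$. Suppose that its iterates and evaluation points converge in norm to one point $x^*\in\Gamma$ for every admissible sequence. Suppose also that it carries at most $m$ vectors into infinitely many of its steps. We prove the following.

- The limit is the minimum-norm point of $\Gamma\cap(x^*+A^\perp)$. Here $A$ is the space of limits of finite-length paths through the spans of the stored vectors, and $\dim A\le m$ (Theorem 3.1).
- For some family of projections $T_j$ and some $c>0$, the inequality $\|x_n-x^*\|^2>c\,d(x_n,\Gamma)$ holds on a set of steps of upper density one (Theorem 3.2).

Thus the exponent in (1.6) is optimal for this whole class. The memory hypothesis is sharp: any number of vectors that tends to infinity restores (1.3), with the constant $3$ (Example 4.2).

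Let us compare these results with earlier work. The counterexamples in [3, 5, 7, 8, 11, 21] concern particular iterations, and Pang [19] proved slow convergence of Haugazeau's particular algorithm. Our theorems allow arbitrary adaptive coefficients. The memory lower bounds of Marsden, Sharan, Sidford and Valiant [15] count bits and queries in finite dimensions, whereas we count vectors and leave scalar memory unlimited.

We borrow the idea of rotating directions that a method cannot see from Nemirovsky and Yudin [18], and the idea of turning an orbit through infinitely many dimensions from [7, 11]. The new ingredients are the space $A$, a duality argument showing that a run can be bent in the directions orthogonal to $A$, and a category argument showing that $A$ cannot follow the solution.

Section 2 collects the tools. Section 3 defines the class of methods and proves the two theorems. Section 4 contains two examples that show their sharpness.

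## 2 Preliminaries

Fix an orthonormal basis $(e_j)_{j\ge1}$ of $\mathbb H$ and write $x[j]=\langle x,e_j\rangle$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence.

**Lemma 2.1** [4, 20] *If the $T_j:C\to C$ are nonexpansive and have a common fixed point, then the sequence (1.4) is admissible, with $\Gamma=\bigcap_j\mathrm{Fix}(T_j)$.*

**Lemma 2.2** [6], [20, (3.18)] *For every $x_n\in\mathbb H$ and $p\in VI(F,C)$, the points in (1.2) satisfy*
$$\|z_n-p\|^2\le\|x_n-p\|^2-(1-\lambda L)\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big).$$

Kirszbraun's theorem [12] states that a nonexpansive mapping from a subset of one Hilbert space into another has a nonexpansive extension to the whole space. The next lemma uses it in one extra dimension, a device found in [13].

**Lemma 2.3** *Let $T:\mathbb H\to\mathbb H$ be nonexpansive and let $D\subseteq\{x:\|x\|\le R\}$. Let $g:D\to\mathbb H$ be nonexpansive, with $\|g(x)-T(x)\|\le\varepsilon$ on $D$. Then $g$ has a nonexpansive extension to $\mathbb H$ such that*
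$$\|g(x)-T(x)\|\le h:=\sqrt{4R\varepsilon+\varepsilon^2}\quad\text{whenever }\|x\|\le R.$$

*Proof* On a subset of $\mathbb H\oplus\mathbb R$, map $(x,0)$ to $g(x)$ for $x\in D$, and map $(x',h)$ to $T(x')$ for $\|x'\|\le R$. This mapping is nonexpansive because
$$\|g(x)-T(x')\|^2\le(\varepsilon+\|x-x'\|)^2\le\|x-x'\|^2+h^2.$$
Extend it to $\mathbb H\oplus\mathbb R$ and restrict the extension to $\mathbb H\times\{0\}$. □

Let $V_n$ and $W_n$ $(n\ge1)$ be finite-dimensional subspaces of a Hilbert space, with $V_n+V_{n+1}\subseteq W_n$. A family of functions $G_n$ on $W_n$ is *matched* if $G_n=G_{n-1}$ on $V_n$ whenever both are defined.

**Lemma 2.4** *Let $\pi_n$ $(k\le n\le N)$ be matched positive semidefinite quadratic forms on $W_n$, and let $Y$ be an infinite-dimensional Hilbert space. Let $G:V_k\to Y$ be linear, with $\|Gv\|^2=\pi_k(v)$. Then there are matched linear mappings $G_n:W_n\to Y$ such that $G_k=G$ on $V_k$ and $\|G_nw\|^2=\pi_n(w)$ on $W_n$.*

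*Proof* Suppose that $G_n$ is already prescribed on $V_n$. Choose a complement of $V_n$ in $W_n$ that is orthogonal to $V_n$ with respect to $\pi_n$. Map it linearly into $(G_nV_n)^\perp$ so that squared norms equal $\pi_n$. This defines $G_n$ on $W_n$ and prescribes $G_{n+1}$ on $V_{n+1}$. □

A *thread* is a finite or infinite sequence $c_k,c_{k+1},\dots$ with $c_n\in V_n$. Its *length* is $\sum_n\|c_{n+1}-c_n\|$. The *persistent subspace* of $(V_n)$ is
$$A:=\Big\{\lim_{n\to\infty} c_n:\ (c_n)\text{ is an infinite thread of finite length}\Big\}. \tag{2.1}$$

**Lemma 2.5** (i) *$A$ is a linear subspace, and $\dim A\le\liminf_n\dim V_n$.*

(ii) *Fix $k$ and $R,\delta>0$. For all large $N$, every thread $c_k,\dots,c_N$ that has length at most $R$ and lies in the ball $\{\|x\|\le R\}$ has a point within $\delta$ of $A$.*

*Proof* (i) Threads of finite length are closed under linear combinations. If finitely many of them have linearly independent limits, then their $n$th terms are linearly independent for all large $n$.

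(ii) Otherwise there are such threads, with $N$ arbitrarily large, that stay at distance more than $\delta$ from $A$. Each $V_n$ is finite-dimensional, so a diagonal argument gives an infinite thread of length at most $R$ that stays at distance at least $\delta$ from $A$. But its limit belongs to $A$. □

## 3 Main results

In this section $C=\mathbb H$ and $F=0$, so the problem is to find a point of $\Gamma$. A method for the general problem must in particular solve this one.

**Algorithm 3.1** (general scheme with memory $(m_n)$) *Fix positive integers $m_n$ and an initial list of at most $m_1$ vectors. Set $n=1$.*

**Step 1.** *The current list has at most $m_n$ entries. Its first entry is the iterate $x_n$. Denote its span by $V_n$.*

**Step 2.** *Extend the list finitely many times. Each time, append either a linear combination of its entries or $L_n(w)$ for an entry $w$. Let $Q_n$ be the set of points at which $L_n$ was evaluated, and let $W_n$ be the span of the extended list.*

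**Step 3.** *Keep at most $m_{n+1}$ entries, in any order, and erase the others. Increase $n$ by one and return to Step 1.*

A *method* is a deterministic rule that makes every choice in Algorithm 3.1 as a function of its earlier choices and of the Gram matrices of all lists held so far.

*Remark 3.1* The rule need not be continuous or computable. It may remember any number of scalars and use any finite amount of workspace within a step. The scheme includes Halpern steps, several inertial terms, line searches, self-adaptive parameters, restarts, and projections onto intersections of stored half-spaces.

We make two assumptions on the method.

- $(A_1)$ For every admissible sequence, each step terminates, and there is $x^*\in\Gamma$ such that $x_n\to x^*$ and $\sup_{w\in Q_n}\|w-x^*\|\to0$. The supremum over an empty set is $0$.
- $(A_2)$ $m:=\liminf_n m_n<\infty$.

The first proposition says that a convergent sequence whose limit is orthogonal to $A$ can be bent into a weakly null sequence, without changing any inner product within a step.

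**Proposition 3.1** *Let $V_n,W_n,A$ be as in Section 2. Suppose that $y_n\in V_n$ and $y_n\to y$, where $y\perp A$. Let $U_0:V_1\to\mathbb H$ be a linear isometry. Then there are matched linear isometries $U_n:W_n\to\mathbb H$ $(n\ge1)$ such that $U_1=U_0$ on $V_1$ and $U_ny_n\rightharpoonup0$.*

*Proof* **Step 1.** We claim that, given $k$ and $\varepsilon>0$, for all large $N$ there are matched linear mappings $G_n:W_n\to V_k$ $(k\le n\le N)$ of norm at most one such that
$$G_k=I\ \text{ on }V_k,\qquad \|G_Ny_{N+1}\|\le\varepsilon. \tag{3.1}$$

Let $\ell_N$ be the infimum of the lengths of the threads $c_k,\dots,c_{N+1}$ with $c_{N+1}=y_{N+1}$. Taking $c_k=\dots=c_N=0$ gives $\ell_N\le\|y_{N+1}\|$. Hence nearly minimal threads have bounded length and lie in a fixed ball. By Lemma 2.5(ii), they pass arbitrarily close to $A$ as $N\to\infty$. Therefore $\liminf_N\ell_N\ge d(y,A)=\|y\|$, and so $\ell_N\to\|y\|$.

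Give $\bigoplus_{n=k}^NW_n$ the norm $\sum_n\|w_n\|$. Then $\ell_N$ is the distance from $(0,\dots,0,y_{N+1})$ to the subspace
$$\{(c_k-c_{k+1},\ \dots,\ c_{N-1}-c_N,\ c_N):\ c_n\in V_n\}.$$
The Hahn–Banach theorem gives a functional of norm at most one that vanishes on this subspace and equals $\ell_N$ at that point. Its components $\phi_n$ are matched linear functionals on $W_n$ satisfying
$$\|\phi_n\|\le1,\qquad \phi_k=0\ \text{ on }V_k,\qquad \phi_N(y_{N+1})=\ell_N.$$

Apply Lemma 2.4 to the forms $\|w\|^2-\phi_n(w)^2$, starting from the inclusion of $V_k$ in $V_k\oplus\ell^2$. Compose the resulting mappings with the projection onto $V_k$, and call them $G_n$. Then
$$\|G_Ny_{N+1}\|^2\le\|y_{N+1}\|^2-\ell_N^2\to0,$$
which proves the claim.

**Step 2.** We construct the $U_n$ in stages $i=1,2,\dots$. Stage $i$ starts at time $k=k_i$, where $k_1=1$. At that time the isometry $U:=U_{k-1}|_{V_k}$ is known.

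Take $N$ and $G_n$ from Step 1 with $\varepsilon=2^{-i}$, where $N$ is so large that $\|y_n-y\|\le2^{-i-1}$ for $n>N$. Put $k_{i+1}=N+1$ and
$$\Phi_n=\Big(1-\frac1i\Big)P_{V_k}+\frac1i\,G_n:\ W_n\to V_k\qquad(k\le n\le N).$$
These mappings are matched, have norm at most one, and satisfy $\Phi_k=I$ on $V_k$.

Let $Y$ be the orthogonal complement in $\mathbb H$ of $U(V_k)+\mathrm{span}(e_1,\dots,e_i)$. Lemma 2.4 gives matched linear mappings $\Theta_n:W_n\to Y$ with $\Theta_k=0$ on $V_k$ and $\|\Theta_nw\|^2=\|w\|^2-\|\Phi_nw\|^2$. Define
$$U_n=U\Phi_n+\Theta_n\qquad(k\le n\le N).$$
These are matched isometries, and $U_k=U_{k-1}$ on $V_k$.

**Step 3.** Fix $j$ and put $v_i=U_{k_i-1}y_{k_i}$. For $i\ge\max\{j,2\}$, the mappings $\Theta_n$ of stage $i$ contribute nothing to the $j$th coordinate. In the notation of that stage,
$$\Phi_Ny_{N+1}=\Big(1-\frac1i\Big)y_k+\Big(1-\frac1i\Big)P_{V_k}(y_{N+1}-y_k)+\frac1i\,G_Ny_{N+1}.$$
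Since $v_i=Uy_k$ and $v_{i+1}=U_Ny_{N+1}$, it follows that
$$i\,\big|v_{i+1}[j]\big|\le(i-1)\,\big|v_i[j]\big|+3i\,2^{-i}.$$
Thus $(i-1)|v_i[j]|$ is bounded, and $v_i[j]\to0$. For $k_i\le n<k_{i+1}$ we also have
$$\big|(U_ny_n)[j]-v_i[j]\big|\le\|\Phi_ny_n-y_{k_i}\|\le\|y_n-y_{k_i}\|+\frac{\|y_n\|+\|y_{k_i}\|}{i}\to0.$$
So every coordinate of the bounded sequence $(U_ny_n)$ tends to zero. □

**Theorem 3.1** *Let a method satisfy $(A_1)$ and $(A_2)$. For any admissible sequence, let $x^*$ be the limit of its run, and let $A$ be the persistent subspace of the spans $V_n$ of its stored vectors. Then $\dim A\le m$, and $x^*$ is the point of minimum norm in $\Gamma\cap(x^*+A^\perp)$. Equivalently,*
$$\langle s-x^*,x^*\rangle\ge0,\quad\forall\, s\in\Gamma\cap(x^*+A^\perp). \tag{3.2}$$

*Proof* The dimension bound is Lemma 2.5(i). Suppose that (3.2) fails at $s$. The set $\Gamma$ is convex, so after moving $s$ towards $x^*$ we may assume that $\langle x^*-s,s\rangle>0$.

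**Step 1: bending the run.** Identify $\mathbb H$ with $\mathbb H\times\{0\}\subset\mathbb H\oplus\mathbb R$, and put
$$\tau=\sqrt{\langle x^*-s,s\rangle}>0,\qquad q=(s,\tau).$$
Let $V_n'=V_n+\mathbb Rq$ and $W_n'=W_n+\mathbb Rq$. If a thread $c_n+\alpha_nq$ has finite length, then its last coordinate shows that $(\alpha_n)$ has finite variation, so $(c_n)$ has finite length. Hence the persistent subspace of $(V'_n)$ is $A+\mathbb Rq$.

The vector $y=x^*-q$ is nonzero and orthogonal to $A$. Moreover,
$$\langle y,q\rangle=\langle x^*-s,s\rangle-\tau^2=0.$$
Choose a linear isometry $U_0:V_1'\to\mathbb H$ that is the identity on $V_1$, and apply Proposition 3.1 to $y_n=x_n-q$. The point $\tilde q=U_nq$ does not depend on $n$, and
$$U_nx_n\rightharpoonup\tilde q,\qquad \|U_nx_n-\tilde q\|\to\|y\|>0. \tag{3.3}$$

**Step 2: a new admissible sequence.** Let $\Lambda$ be the compact linear operator with $\Lambda e_j=e_j/j$. Define
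$$\tilde T(x)=x-\Lambda(x-\tilde q).$$
This mapping is nonexpansive, and $\mathrm{Fix}(\tilde T)=\{\tilde q\}$. On the finite set $\{\tilde q\}\cup U_n(Q_n)$, define
$$g_n(\tilde q)=\tilde q,\qquad g_n(U_nw)=U_nL_n(w).$$
The mapping $g_n$ is nonexpansive because $L_n$ is nonexpansive and
$$\|L_n(w)-q\|^2=\|L_n(w)-s\|^2+\tau^2\le\|w-s\|^2+\tau^2=\|w-q\|^2.$$
For $w\in Q_n$, using $L_n(x^*)=x^*$, we obtain
$$\|g_n(U_nw)-\tilde T(U_nw)\|\le2\|w-x^*\|+\|w-x_n\|+\|\Lambda(U_nx_n-\tilde q)\|.$$
By $(A_1)$, (3.3) and the compactness of $\Lambda$, the right side is at most some $\varepsilon_n\to0$, uniformly over $Q_n$.

The domains of the $g_n$ lie in a fixed ball. Apply Lemma 2.3 with radii $R_n\to\infty$ such that $R_n\varepsilon_n\to0$. We obtain nonexpansive extensions $\tilde L_n$ of $g_n$ that converge to $\tilde T$ uniformly on bounded sets. Hence $(\tilde L_n)$ is admissible, with solution set $\{\tilde q\}$.

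**Step 3: the method cannot distinguish the two sequences.** Run the method on $(\tilde L_n)$. We show by induction that every list in step $n$ is the image under $U_n$ of the corresponding original list.

This holds for the initial list. As long as it holds, the Gram matrices of the two runs agree, so the next choice is the same. Linear combinations commute with $U_n$, and $\tilde L_n(U_nw)=U_nL_n(w)$ for $w\in Q_n$. The property passes to the next step because $U_{n+1}=U_n$ on $V_{n+1}$.

The new iterates are therefore $U_nx_n$. By (3.3), they do not converge in norm. This contradicts $(A_1)$. □

*Remark 3.2* Equivalently, $x^*$ is the projection of any $a\in A$ onto the section $\Gamma\cap(x^*+A^\perp)$, so $A$ acts as a space of anchors. The statement is empty when $x^*\in A$. Step 1 of the proof of Theorem 3.2 shows that no method can arrange this for all problems.

We now construct the test problems. Let $\Sigma e_j=\sigma_je_j$, where $\sigma_j=1$ for even $j$ and $\sigma_j=1/j$ for odd $j$. For $\xi\in\mathbb H$, put
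$$C_j(\xi)=\Big\{x:\sum_{i\le j}\frac{(x[i]-\xi[i])^2}{\sigma_i^2}\le1\Big\},\qquad T_j=P_{C_j(\xi)}. \tag{3.4}$$
Define $L_n$ by (1.4), with any fixed weights. This sequence is admissible, and its solution set is the ellipsoid
$$\Gamma(\xi)=\{\xi+\Sigma b:\ \|b\|\le1\}.$$

Fix a method satisfying $(A_1)$ and $(A_2)$. Denote the objects of its run on this problem by $x_n(\xi)$, $V_n(\xi)$, $x^*(\xi)$ and $A(\xi)$. The first two depend only on the first $n-1$ coordinates of $\xi$.

Let $Z$ be the set $\mathbb H$ with the metric $\|\xi-\xi'\|+2^{-\nu}$, where $\nu$ is the first index at which $\xi$ and $\xi'$ differ, and $2^{-\infty}=0$. A Cauchy sequence in $Z$ converges in norm and is eventually constant in each coordinate, so $Z$ is complete. Neighborhoods in $Z$ are obtained by fixing finitely many coordinates and bounding the norm of the change. In particular, $x_n(\cdot)$ and $V_n(\cdot)$ are locally constant on $Z$.

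**Proposition 3.2** *There is a dense $G_\delta$ set $\mathcal G\subseteq Z$ such that the following hold at every $\xi\in\mathcal G$.*

(i) *The mapping $x^*(\cdot):Z\to\mathbb H$ is continuous at $\xi$.*

(ii) *Given $a\in A(\xi)$ and $\varepsilon>0$, there is $k$ such that, for every $\xi'$ near $\xi$, the spaces $V_n(\xi')$ have an infinite thread with*
$$\|c_k-a\|+\sum_{n\ge k}\|c_{n+1}-c_n\|\le\varepsilon. \tag{3.5}$$

*Proof* Let $k$ be an integer, let $\varepsilon>0$ be rational, and let $a$ belong to a countable dense subset of $\mathbb H$. Consider two sets of parameters:

- those for which $\|x_n-x_k\|\le\varepsilon$ for all $n\ge k$;
- those that admit a thread satisfying (3.5).

The first set is closed by local constancy. The second is closed by local constancy and the diagonal argument of Lemma 2.5. The boundaries of these countably many closed sets are closed and nowhere dense. Let $\mathcal G$ be the complement of their union. It is a dense $G_\delta$ set by Baire's theorem.

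If $\xi\in\mathcal G$ belongs to one of these sets, it is an interior point of that set. The first family now gives (i). The second gives (ii), after approximating $a$ by a point of the countable dense set. □

Put
$$r=\max_{\xi\in\mathcal G}\dim A(\xi)\le m,\qquad \mathcal G_0=\{\xi\in\mathcal G:\dim A(\xi)=r\}.$$
Apply Proposition 3.2(ii) to an orthonormal basis of $A(\xi)$, where $\xi\in\mathcal G_0$. For nearby $\xi'\in\mathcal G$, the space $A(\xi')$ contains close approximations to the basis vectors, and these span it by the maximality of $r$. Hence $\mathcal G_0$ is relatively open in $\mathcal G$, and $\xi\mapsto P_{A(\xi)}$ is continuous on $\mathcal G_0$ in the operator norm. In particular, $\mathcal G_0$ is a Baire space.

The next proposition says that $A$ cannot follow all small translations of the ellipsoid. The reason is that $M$ orthogonal translations of size $\Delta$ have total displacement $\sqrt M\,\Delta$, whereas following them requires a thread of length comparable to $M\Delta$.

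**Proposition 3.3** *Let $O$ be a nonempty open subset of $\mathcal G_0$, and let $\kappa>0$. For every sufficiently small $\Delta>0$, there is $\xi\in O$ with the following property. For every sufficiently large $j$, there is $\xi'\in O$ such that*

(i) *$\xi'$ and $\xi+\Delta e_j$ have the same first $j$ coordinates, and $\|\xi'-\xi-\Delta e_j\|\le\Delta^2$;*

(ii) *$|a[j]|\le\kappa\Delta\|a\|$ for every $a\in A(\xi')$.*

*Proof* Call $\xi'\in\mathcal G$ an *$N$-neighbor* of $\xi$ if the two have the same first $N$ coordinates and $\|\xi'-\xi\|\le2\Delta$. It suffices to find $\xi\in O$ and $N$ such that every $N$-neighbor $\xi'$ of $\xi$ belongs to $O$ and satisfies
$$d(a,A(\xi))\le\tfrac12\kappa\Delta\|a\|,\quad\forall\,a\in A(\xi'). \tag{3.6}$$
Indeed, let $j>N$ be so large that $\|P_{A(\xi)}e_j\|\le\kappa\Delta/2$. The density of $\mathcal G$ provides $\xi'\in\mathcal G$ satisfying (i). For $\Delta\le1$ this is an $N$-neighbor, and (3.6) gives (ii).

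Fix $\xi^0\in O$ and an orthonormal basis $a_1,\dots,a_r$ of $A(\xi^0)$. Put $\varepsilon=1/(8(r+1))$. By Proposition 3.2, there are $k_0$ and $\eta>0$ such that
$$O_0=\{\xi\in\mathcal G:\ \xi[i]=\xi^0[i]\ \text{ for }i\le k_0,\ \ \|\xi-\xi^0\|<\eta\}$$
is contained in $O$, and every $\xi\in O_0$ has threads satisfying (3.5) with $k=k_0$ and $a=a_i$, for $i=1,\dots,r$. We may use a common $k_0$ because (3.5) remains true when $k$ increases.

Let $M=\lceil\Delta^{-3/2}\rceil$ and $\delta=\varepsilon/M$. Take $\Delta$ so small that
$$8M\Delta^2<\eta^2,\qquad \kappa M\Delta>2. \tag{3.7}$$
Suppose that no pair $(\xi,N)$ has the required property. We construct $\xi^1,\dots,\xi^M\in O_0$ and $k_0<k_1<\dots<k_{M+1}$.

Given $\xi^t$, choose $k_{t+1}>k_t$ so large that two conditions hold:

- the conclusion of Lemma 2.5(ii) holds for the spaces $V_n(\xi^t)$ on $[k_t,k_{t+1}]$, with $R=2$ and our $\delta$;
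- the part of $\xi^t-\xi^0$ beyond coordinate $k_{t+1}$ has norm at most $\Delta$.

Every $k_{t+1}$-neighbor $\xi'$ of $\xi^t$ then satisfies
$$\|\xi'-\xi^0\|^2\le\|\xi^t-\xi^0\|^2+8\Delta^2.$$
For $t<M$, induction and (3.7) show that all these neighbors belong to $O_0$. So one of them violates (3.6), and we call it $\xi^{t+1}$. There is thus a unit vector $u^{t+1}\in A(\xi^{t+1})$ with
$$d(u^{t+1},A(\xi^t))>\kappa\Delta/2. \tag{3.8}$$

Now take the $r$ threads of $\xi^M$ that satisfy (3.5). We have $V_n(\xi^M)=V_n(\xi^t)$ for $n\le k_{t+1}$. Hence, for $0\le t\le M$, the $i$th thread passes within $\delta$ of some point $a_i^t\in A(\xi^t)$ at a time in $[k_t,k_{t+1}]$. Consequently,
$$\|a_i^t-a_i\|\le2\varepsilon,\qquad \sum_{t=0}^{M-1}\|a_i^{t+1}-a_i^t\|\le\varepsilon+2M\delta=3\varepsilon. \tag{3.9}$$

Since $2\varepsilon\sqrt r\le1/2$, we have $\|\sum_i\alpha_ia_i^t\|\ge\frac12(\sum_i\alpha_i^2)^{1/2}$ for all scalars $\alpha_i$. So $a_1^t,\dots,a_r^t$ is a basis of the $r$-dimensional space $A(\xi^t)$, and unit vectors have coefficients of modulus at most $2$ in this basis. Expanding $u^{t+1}$ and using (3.8), we get
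$$\frac{\kappa\Delta}2<2\sum_{i=1}^r\|a_i^{t+1}-a_i^t\|.$$
Summing over $t$ and using (3.9) gives $\kappa M\Delta<12r\varepsilon<2$. This contradicts (3.7). □

**Theorem 3.2** *Let a method satisfy $(A_1)$ and $(A_2)$, and fix weights $l_j$ as in (1.4). Then there are $\xi\in\mathbb H$ and $c>0$ such that, for the projections (3.4), the set of $n$ with*
$$\|x_n-x^*\|^2>c\;d(x_n,\Gamma) \tag{3.10}$$
*has upper density one.*

*Proof* **Step 1: some $\bar\xi\in\mathcal G_0$ satisfies $x^*(\bar\xi)\notin A(\bar\xi)$.**

Suppose not. Choose a nonempty open set $O\subseteq\mathcal G_0$ on which $\|x^*(\cdot)\|\le R$ for some $R>0$. Apply Proposition 3.3 with $\kappa=1/(4R)$. Take $j$ odd and so large that $1/j$ and $|\xi[j]|$ are at most $\Delta/4$.

Since $x^*(\xi')\in\Gamma(\xi')$,
$$x^*(\xi')[j]\ge\xi[j]+\Delta-\sigma_j\ge\Delta/2.$$
Since $x^*(\xi')\in A(\xi')$, part (ii) of that proposition gives $|x^*(\xi')[j]|\le\Delta/4$. This is a contradiction.

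**Step 2: a normal vector lies in $B(\xi):=A(\xi)+\mathbb Rx^*(\xi)$.**

The injective operator $\Sigma$ is bounded below on the finite-dimensional space $B(\bar\xi)$. By continuity, there are $\gamma\in(0,1)$ and an open neighborhood $O_1$ of $\bar\xi$ in $\mathcal G_0$ with the following properties. For $\xi\in O_1$, we have $x^*(\xi)\notin A(\xi)$, and every unit vector $v=a+\mu x^*(\xi)$ with $a\in A(\xi)$ satisfies
$$\|a\|\le1/\gamma,\qquad|\mu|\le1/\gamma,\qquad\|\Sigma v\|\ge\gamma. \tag{3.11}$$

Fix $\xi\in O_1$ and omit it as an argument. The point $x^*$ is not interior to the convex set $P_B\Gamma$ in $B$. Otherwise some $s\in\Gamma$ would satisfy $P_Bs=x^*-tP_{A^\perp}x^*$ with $t>0$. Then $s-x^*\perp A$ and
$$\langle s-x^*,x^*\rangle=-t\|P_{A^\perp}x^*\|^2<0,$$
contrary to Theorem 3.1.

Since $B$ is finite-dimensional, there is a unit vector $v=a+\mu x^*\in B$ such that $x^*$ maximizes $\langle v,\cdot\rangle$ over $\Gamma$. On our ellipsoid this means
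$$x^*-\xi=\Sigma^2v/\|\Sigma v\|.$$
For even $j$, (3.11) therefore gives $|v[j]|\ge\gamma\,|x^*[j]-\xi[j]|$. Also $|v[j]|\le|a[j]|+|x^*[j]|/\gamma$. We conclude that, for each $\xi\in O_1$, there is $a\in A(\xi)$ with $\|a\|\le1/\gamma$ and
$$\gamma\,\big|\xi[j]\big|\le\big|a[j]\big|+\frac2\gamma\,\big|x^*(\xi)[j]\big|\quad\text{for all even }j. \tag{3.12}$$

**Step 3: the square root appears.**

Put $c=\gamma^4/200$. For $k\ge1$, let $\Omega_k$ be the set of $\xi\in O_1$ for which there is $n_0\ge k$ such that (3.10) holds for all $n\in[n_0,kn_0]$. The set $\Omega_k$ is open in $O_1$, because both sides of (3.10) are continuous in $\xi$. We show that it is dense.

Let $O\subseteq O_1$ be nonempty and open. Apply Proposition 3.3 with $\kappa=\gamma^2/4$ and a sufficiently small $\Delta\le\gamma^2/16$. We obtain $\xi\in O$. Write $x=x^*(\xi)$, and choose $n_0\ge k$ such that
$$\|x_n(\xi)-x\|\le\Delta^2\quad\text{for all } n\ge n_0.$$
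Take an even $j>kn_0$, large enough for Proposition 3.3, with $|\xi[j]|\le\Delta^2$ and $|x[j]|\le\Delta^2$. Let $\xi'\in O$ be the corresponding parameter. Then $x_n(\xi')=x_n(\xi)$ for $n\le kn_0$.

We first bound the error from below. Apply (3.12) at $\xi'$. There $|\xi'[j]|\ge3\Delta/4$, and Proposition 3.3(ii) gives $|a[j]|\le\gamma\Delta/4$. Hence
$$\big|x^*(\xi')[j]\big|\ge\gamma^2\Delta/4.$$
For $n_0\le n\le kn_0$, we have $|x_n(\xi')[j]|\le2\Delta^2\le\gamma^2\Delta/8$. Therefore
$$\|x_n(\xi')-x^*(\xi')\|\ge\gamma^2\Delta/8. \tag{3.13}$$

We next bound the distance to the solution set from above. Write $x=\xi+\Sigma b$ with $\|b\|\le1$. Since $j$ is even, $|b[j]|\le2\Delta^2$ and
$$x=(\xi+\Delta e_j)+\Sigma(b-\Delta e_j).$$
Moreover,
$$\|b-\Delta e_j\|^2\le1+\Delta^2+4\Delta^3\le(1+\Delta^2)^2.$$
As $\|\Sigma\|=1$, it follows that $d(x,\Gamma(\xi+\Delta e_j))\le\Delta^2$. Together with Proposition 3.3(i) and the choice of $n_0$, this gives
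$$d(x_n(\xi'),\Gamma(\xi'))\le3\Delta^2\qquad(n_0\le n\le kn_0). \tag{3.14}$$

Because $3/200<1/64$, (3.13) and (3.14) show that $\xi'\in\Omega_k$. So $\Omega_k$ is dense in $O_1$.

By Baire's theorem, some $\xi$ belongs to every $\Omega_k$. For this $\xi$, inequality (3.10) holds on an interval $[n_0,kn_0]$ with $n_0\ge k$, for every $k$. The union of these intervals has upper density one. □

**Corollary 3.1** *Under $(A_1)$ and $(A_2)$, the following hold for the problem in Theorem 3.2.*

(i) *There are no $K>0$ and $\alpha>1/2$ such that $\|x_n-x^*\|\le K\,d(x_n,\Gamma)^\alpha$ for all large $n$.*

(ii) *There is no $K$ such that $\|x_k-p\|\le K\|x_n-p\|$ for all $k\ge n$ and all $p\in\Gamma$.*

*Proof* Part (i) follows from (3.10) and $d(x_n,\Gamma)\to0$. The inequality in (ii) would give $\|x_n-x^*\|\le(1+K)\,d(x_n,\Gamma)$, contrary to (i). □

*Remark 3.3* Both theorems also hold for outer approximations of a convex set. In $(A_1)$ and in Theorem 3.1, replace admissible sequences by sequences of projections $L_n=P_{C_n}$, where $C_n\supseteq\Gamma$ and $P_{C_n}\to P_\Gamma$ pointwise. In Theorem 3.2, use $L_n=P_{C_n(\xi)}$.

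Only Step 2 of the proof of Theorem 3.1 changes. Let $\tilde L_n$ be the projection onto the convex hull of $\tilde q$ and $U_nL_n(Q_n)$. The variational characterization of projections gives $\tilde L_n(U_nw)=U_nL_n(w)$ for $w\in Q_n$. By $(A_1)$ and (3.3), any sequence of points chosen from these hulls converges weakly to $\tilde q$. Hence, for every $x$,
$$\|\tilde L_nx-\tilde q\|^2\le\langle x-\tilde q,\tilde L_nx-\tilde q\rangle\to0.$$

*Remark 3.4* The proofs use convergence for every approximating sequence, with no known rate of approximation. They also use convergence of the evaluation points. We make no claim about methods required to converge only when $L_n=T$, methods that keep evaluating far from their limit, randomized methods, or methods that manipulate coordinates.

## 4 Examples

The first example shows that the exponent in Theorem 3.2 is attained. The second shows that $(A_2)$ cannot be weakened.

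**Example 4.1** Consider (1.5) with $C=\mathbb H$, $F=0$, $x_1=x_0$, $\theta_n\in[0,1)$ and $t_n=(w_n+L_nw_n)/2$. The projection onto two half-spaces is a linear combination of $x_0,x_n,w_n,t_n$ whose coefficients are determined by inner products. So this is a method that stores the three vectors $x_n,x_{n-1},x_0$.

The arguments of [20, Section 3] give
$$\Gamma\subseteq D_n\cap E_n,\qquad\|x_n-x_0\|\le R:=d(x_0,\Gamma),\qquad w_n-x_n\to0,\qquad w_n-L_nw_n\to0.$$
They use only that $L_n$ is nonexpansive and fixes $\Gamma$. For an admissible sequence, we get $w_n-Tw_n\to0$, so all weak cluster points of $(x_n)$ lie in $\Gamma$. It follows that $x_n$ and $w_n$ converge in norm to $x^*=P_\Gamma(x_0)$. Thus $(A_1)$ holds.

Since $x^*\in D_n$,
$$\|x_n-x^*\|^2\le R^2-\|x_n-x_0\|^2\le2R\,(R-\|x_n-x_0\|)\le2R\,d(x_n,\Gamma).$$
The same computation proves (1.6) for general $F$ and $C$.

**Example 4.2** Let $(L_n)$ be admissible, allow general $F$ and $C$, and assume that $\Psi=VI(F,C)\cap\Gamma\ne\emptyset$. Suppose that $m_n\to\infty$, and put
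$$J_n=\min_{k\ge n}m_k-1,\qquad\rho_j=2^{-j}.$$
Store $x_n$ and centers $b_j$ for $j\le J_n$, all initially equal to $x_1$. Let $B_j$ be the closed ball with center $b_j$ and radius $\rho_j$. At step $n$, compute (1.2) and then
$$t_n=\tfrac12(z_n+L_nz_n),\qquad x_{n+1}=\operatorname*{argmin}_x\Big\{\|x-t_n\|^2+\sum_{j\le J_n}\rho_j\,d(x,B_j)^2\Big\}. \tag{4.1}$$
Put $g_j=x_{n+1}-P_{B_j}(x_{n+1})$ and replace $b_j$ by $b_j'=b_j+g_j$. For $J_n<j\le J_{n+1}$, create the center $b_j=x_{n+1}$.

The current iterate thus always lies in every ball. The motion of a ball is the play operator of hysteresis theory [14]. Dry friction was used earlier to obtain trajectories of finite length in [1].

The minimizer in (4.1) is a convex combination of $t_n$ and the centers, with coefficients determined by their Gram matrix. So, when $C=\mathbb H$ and $F=0$, this is a method with memory $(m_n)$.

**Proposition 4.1** *In Example 4.2, $x_n$ and $z_n$ converge in norm to some $x^*\in\Psi$, and $\|x_n-x^*\|\le3\,d(x_n,\Psi)$ for every $n$.*

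*Proof* Fix $p\in\Psi$. By Lemma 2.2 and the parallelogram law, $\|t_n-p\|^2\le\|x_n-p\|^2-s_n$, where
$$s_n=(1-\lambda L)\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big)+\tfrac14\|z_n-L_nz_n\|^2.$$
The optimality condition in (4.1) is $t_n=x_{n+1}+\sum_j\rho_jg_j$. Hence
$$\|x_{n+1}-p\|^2+2\sum_{j\le J_n}\rho_j\langle g_j,x_{n+1}-p\rangle\le\|x_n-p\|^2-s_n. \tag{4.2}$$

Let $B_j'$ be the updated ball. If $g_j\ne0$, then $x_{n+1}=b_j'+\rho_jg_j/\|g_j\|$, so $g_j$ is an outer normal to $B_j'$ at $x_{n+1}$. Both $d(p,B_j)^2$ and $\|b_j-p\|^2$ are convex functions of the center. Their gradient inequalities at $b_j'$ give
$$d(p,B_j')^2-d(p,B_j)^2\le2\langle g_j,P_{B_j'}(p)-p\rangle\le2\langle g_j,x_{n+1}-p\rangle, \tag{4.3}$$
$$\|b_j'-p\|^2-\|b_j-p\|^2\le2\langle g_j,x_{n+1}-p\rangle-2\rho_j\|g_j\|. \tag{4.4}$$

By (4.2) and (4.3), the quantity $\|x_n-p\|^2+\sum_j\rho_jd(p,B_j)^2$ does not increase when the iterate and the existing balls are updated. Creating the $j$th ball multiplies it by at most $1+\rho_j$. At time $n$, it is at most $(1+\sum_{j\le J_n}\rho_j)\|x_n-p\|^2$. Therefore
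$$\|x_k-p\|^2\le\prod_{j\ge1}(1+\rho_j)\,\|x_n-p\|^2\le4\|x_n-p\|^2\qquad(k\ge n). \tag{4.5}$$

By (4.2) and (4.4), the quantity $\|x_n-p\|^2+\sum_j\rho_j\|b_j-p\|^2$ decreases in each update by at least $s_n+2\sum_j\rho_j^2\|g_j\|$. By (4.5), the creation of centers adds only a finite total to it. Thus $\sum_ns_n<\infty$, and each center travels a path of finite length.

For every $j$, the iterates eventually stay within $\rho_j$ of the convergent $j$th center. So $(x_n)$ is a Cauchy sequence. Let $x^*$ be its limit. Since $s_n\to0$, we have $y_n,z_n\to x^*$. Passing to the limit gives $x^*=P_C(x^*-\lambda F(x^*))$ and $Tx^*=x^*$, so $x^*\in\Psi$.

Finally, let $k\to\infty$ in (4.5), use the triangle inequality, and take the infimum over $p\in\Psi$. □

Corollary 3.1 and the two examples give the following classification.

**Corollary 4.1** *Let $(m_n)$ be positive integers, and consider methods with memory $(m_n)$ that satisfy $(A_1)$. Some such method satisfies $\|x_n-x^*\|=O(d(x_n,\Gamma))$ on every admissible sequence if and only if $m_n\to\infty$. If $m_n\not\to\infty$ and all $m_n\ge3$, then the largest exponent $\alpha$ for which some such method satisfies $\|x_n-x^*\|=O(d(x_n,\Gamma)^\alpha)$ on every admissible sequence is $\alpha=1/2$.*
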